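# Persistent Surveillance of Randomly Wandering Agents: Sharp Limits on Learning Event Rates in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baykal et al. learn unknown event rates on a cyclic patrol. They prove accuracy bounds for Poisson events, and they test their method on events caused by people wandering through a town. We determine the best possible accuracy in a model of this second setting. Agents perform independent random walks on a two-dimensional torus with $N$ sites, the stations are fixed, the population has a Gamma–Poisson prior, and the mission lasts $T=O(N\log N)$ frames. Suppose the robot can tell whether two sightings at most $T^\eta$ frames apart show the same agent, where $0\le\eta<1$. We prove that the optimal mean squared error of a rate estimate is asymptotic to $2-\eta$ times an explicit multiple of $\log T/T$. The lower bound covers all adaptive patrols and all estimators, even with a permanent camera at every station. For anonymous sightings the factor is $2$, and a simple, nearly balanced patrol attains it.

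**Keywords:** persistent monitoring, lower bounds, random walks, re-identification, Fisher information

## 1 Introduction

A patrolling robot that counts people often sees the same person many times. Repeat sightings are correlated, so they say less about the long-run event rate than independent events would. A designer can respond with a better patrol, a better estimator, or a tracker that recognizes repeat visitors. We ask how much each of these can achieve.

Our starting point is the work of Baykal, Rosman, Kotowick, Donahue and Rus [1]. Their robot learns Poisson rates while balancing its observations over $n$ stations. Their accuracy guarantees (Lemma 3 and Theorems 2 and 3 of [1]) rest on a posterior variance that is of order $1/T$ after time $T$. In their *yellow backpack scenario*, however, events are detections of agents who wander at random through a town. They note that these events are not Poisson, and they report good empirical performance.

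We model this scenario by lazy random walks on a torus with $N$ sites, observed at fixed stations for $T=O(N\log N)$ frames. Let $\bar\rho$ be the prior mean density of agents and $\kappa_i$ the detection probability at station $i$. In this model our contributions are:

1. **The optimal error.** With a tracker whose memory is $T^{\eta+o(1)}$ frames, $0\le\eta<1$, the least achievable mean squared error for the rate at station $i$ is
$$\big(2-\eta+o(1)\big)\,\kappa_i^2\bar\rho\,\frac{2\log T}{\pi T}.$$
Thus the $1/T$ accuracy of the Poisson model is unattainable, and a tracker with memory $T^{o(1)}$ gives no first-order gain.
2. **The value of identities.** With unlimited memory, $2-\eta$ is replaced by $\tau/(e^\tau-1)$, where $\tau=\lim \pi T/(2N\log T)$. In a large town ($\tau=0$), identifying the agents halves the optimal error.
3. **An optimal patrol.** For anonymous sightings, one robot attains the optimum without knowing the model parameters or the horizon. Its time shares can be made arbitrarily close to the balanced ones.
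4. **The cost of long cycles.** On a predetermined balanced schedule with $T^{o(1)}$ cycles, such as a geometrically growing one, the estimator of [1] is asymptotically a factor of at least $n$ from optimal at some station.

The main step is the lower bound. Once a tracker has forgotten an agent, one agent who returns looks the same as two agents who each visit once. We show that this forces every statistic to be almost additive over visits, as far as its sensitivity to the population size is concerned.

### 1.1 Related Work

Balanced cyclic monitoring was studied for known Poisson rates by Yu, Karaman and Rus [2], and for unknown rates in [1]. Later work treats time-varying rates [3] and perimeter surveillance [4], again with Poisson events.

The variance of the *time average* of a count of planar random walkers has long been known to have order $\log T/T$; see Cox and Griffeath [5]. Musco, Su and Lynch [6] prove high-probability upper bounds for such an average on the torus, and remark that it is unclear whether recognizing repeat encounters would help. Their sensor is itself a random walker. We settle the corresponding question for a sensor confined to fixed stations. Goldenshluger and Jacobovic [7] estimate parameters of the motion from anonymous counts.

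The same issue arises in chemical sensing. Berg and Purcell [8] analyzed time averaging, and Bicknell, Dayan and Goodhill [9] treated bounded domains, including planar ones. Endres and Wingreen showed that a sensor gains by absorbing particles so as not to recount them [10]. They also showed that, in a Markov model of one receptor, maximum likelihood halves the variance of the time average [11]. The efficiency of time averaging therefore cannot be taken for granted.

The factor of two between counting visits and counting distinct visitors is also classical. It comes from the exponential law of planar local time [12], and it appears in the capacity inequality of Benjamini, Pemantle and Peres [13]. These results concern linear statistics of the visits.

To our knowledge, the new results here are the sharp lower bound for *arbitrary* estimators without full identities and the law $2-\eta$. The case of unlimited memory follows from classical hitting estimates (cf. [14]) and is included for comparison. Our tools include the first two terms of the Poisson chaos expansion [15] and a weighted van Trees inequality [16]. We prove the forms we need.

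## 2 Problem Definition

The town is a square two-dimensional discrete torus with $N$ sites. Time is divided into frames $1,\dots,T$. Each of $M$ agents starts at a uniformly random site and moves independently of the others. In each step it stays put with probability $1/2$ and moves to each neighbor with probability $1/8$. We write $P$ for this symmetric transition matrix.

The stations are distinct sites $s_1,\dots,s_n$. An agent at $s_i$ in frame $t$ triggers the event $(t,i)$ with probability $\kappa_i$, independently of everything else. The long-run event rate at station $i$ is therefore
$$\lambda_i=\kappa_iM/N.$$
As in [1], we use a Gamma prior. We draw $\rho\sim\mathrm{Gamma}(\alpha,\beta)$, with mean $\bar\rho=\alpha/\beta$, and then $M\sim\mathrm{Pois}(\rho N)$.

The robot follows a cyclic route with $D\ge1$ frames of travel per cycle. It sees only the events at the station where it is dwelling. It may choose its dwell times adaptively and at random.

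A *tracker with memory* $A\in\{0,1,2,\dots\}$ reports, for any two observed events at most $A$ frames apart, whether the same agent caused them. Events in the same frame are presented in random order. The case $A=0$ corresponds to anonymous counts.

**Problem 1 (Rate estimation under repeat sightings).** Determine
$$R_i(A):=\inf\ \mathbb E\big(\hat\lambda_i-\lambda_i\big)^2,$$
where the infimum is over all patrol policies and estimators that use a tracker with memory $A$. These may depend on $T$, $N$, $\alpha$, $\beta$ and the $\kappa_j$.

An agent's *track* is the set of all events it triggers, whether observed or not. Cutting a track wherever consecutive events are more than $A$ frames apart divides it into *segments*. Let $Y_A$ be the multiset of the segments of all agents.

Two events at most $A$ frames apart come from the same agent exactly when they lie in the same segment. Hence every policy can be simulated from $Y_A$ and independent randomness, and so can permanent cameras at all stations. Our lower bounds hold for every estimator based on $Y_A$.

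## 3 Methods

Fix an integer $L\ge 2D+n$ and put $Q=L-2D-n$. The robot works in periods of exactly $L$ frames. Each period has one cycle for estimation and one for balance.

**Algorithm 1: Survey and balance**

> Set $Z_i\leftarrow0$ for all $i$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. *Survey cycle.* Dwell for one frame at each station $i$, and add the number of events seen to $Z_i$.
> 2. Set $\hat\lambda_i\leftarrow Z_i/k$ and $\hat p_i\leftarrow(1+Z_i)^{-1}\big/\sum_j(1+Z_j)^{-1}$.
> 3. *Balancing cycle.* Dwell for $\lfloor Q\hat p_i\rfloor$ frames at each station $i<n$, and spend the rest of the $Q$ frames at station $n$.

At time $T$ the robot reports the estimates from the last complete period.

When a tracker is available and the model is known, we also use the *segment estimator*. Restrict all tracks to the survey frames of station 1, and let $G$ be the total number of segments of these restricted tracks. The robot can compute $G$. If $g_0$ is the expected contribution of one agent to $G$, the estimator is
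$$\hat\lambda_i^{\rm seg}=\frac{\kappa_i G}{Ng_0}.\tag{1}$$

## 4 Analysis

We first analyze Algorithm 1. We then estimate how many segments a track has, and use this to bound the information in $Y_A$. The optimal error follows in Theorem 2. Throughout,
$$c:=\frac2\pi,\qquad W:=\frac{T}{c\log T}.$$

**Assumption 1.** *The numbers $n,D,L$, $\alpha,\beta>0$ and $\kappa_i\in(0,1)$ are fixed. The stations are fixed points of $\mathbb Z^2$, projected to the torus. We let $T,N\to\infty$ with $W/N\to\tau\in[0,\infty)$.*

We say that $A=A(T)$ has *exponent* $\eta$ if $\log(1+A)/\log T\to\eta$. Constants $C$ may depend on the fixed data, on $\tau$ and on $\eta$. The expressions $(1-e^{-\tau})/\tau$ and $\tau/(e^\tau-1)$ mean $1$ at $\tau=0$.

**Random walk estimates.** Fourier inversion gives
$$r_u(x):=P^u(0,x)-\frac1N=\frac1N\sum_{\theta\ne0}\psi(\theta)^u\cos(\theta\cdot x),\qquad \psi(\theta)=\frac12+\frac{\cos\theta_1+\cos\theta_2}{4},$$
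where $\theta$ ranges over $(2\pi/\sqrt N)\mathbb Z^2\cap(-\pi,\pi]^2$. We have $0\le\psi(\theta)\le e^{-|\theta|^2/C}$ and $\psi(\theta)=1-|\theta|^2/8+O(|\theta|^4)$. Comparison with Gaussian integrals gives the standard bounds
$$|r_u(x)|\le r_u(0)\le \frac Cu,\qquad |r_u(x)-r_u(0)|\le \frac{C|x|^2}{u^2}\qquad(u\ge1).\tag{2}$$
It also gives $u\,r_u(0)\to c$ whenever $u\to\infty$ and $u/N\to0$. By Assumption 1, this limit is uniform for $\log T\le u\le T/\log^2T$. The remaining $u\le T$ contribute $O(\log\log T)$ to $\sum 1/u$. Therefore, uniformly for $1\le U_1\le U_2\le T$,
$$\sum_{U_1<u\le U_2}r_u(0)=c\log(U_2/U_1)+o(\log T).\tag{3}$$

Suppose station $i$ is observed in a predetermined set of $t$ frames, containing $q_u$ pairs at distance $u$. Let $Z$ be the number of events seen. For one agent, each event indicator has mean $\kappa_i/N$, and two indicators $u$ frames apart have covariance $\kappa_i^2r_u(0)/N$. Hence
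$$\mathbb E\Big[\Big(\frac Zt-\lambda_i\Big)^2\,\Big|\,M\Big]=\frac MN\Big(\frac{\kappa_i(1-\kappa_i/N)}t+\frac{2\kappa_i^2}{t^2}\sum_{u\ge1}q_u\,r_u(0)\Big).\tag{4}$$

Let $p_i=\kappa_i^{-1}/\sum_j\kappa_j^{-1}$. These are the time shares that equalize the expected numbers of observations, as in the oracle policy of [1].

**Theorem 1 (Accuracy and balance of Algorithm 1).** *Under Assumption 1, Algorithm 1 satisfies, uniformly in $M$,*
$$\mathbb E\big[(\hat\lambda_i-\lambda_i)^2\mid M\big]=(2+o(1))\,\frac{\kappa_i^2\,M/N}{W}.$$
*Its total dwell time $t_i$ at station $i$ satisfies $|t_i/T-p_i|\le(2D+n)/L+o(1)$ in probability.*

*Proof.* Apply (4) with $t=k=\lfloor T/L\rfloor$ and $q_{uL}=k-u$ for $1\le u<k$. The argument for (3) gives
$$\sum_{u<k}(1-u/k)\,r_{uL}(0)\sim (c/L)\log T,$$
which proves the first claim.

After $l$ periods, (2) and (4) bound the conditional variance of $Z_i/l$ by $C(M/N)\log(2l)/l$. Also $M/N-\rho\to0$ in probability, and $\rho>0$. Thus $\mathbb E|\hat p_i-p_i|\to0$, uniformly over periods $l\ge\sqrt k$. In each period, the dwell time at station $i$ differs from $Lp_i$ by at most $2D+n+Q|\hat p_i-p_i|$. Summing over periods proves the second claim. □

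**The measure on tracks.** We multiply the law of one agent by $N$ and call the result *mass*. Each site then has mass one in each frame. Let $\nu(\gamma)$ be the mass of the track $\gamma$. We consider only tracks of positive mass, including the empty track, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

Let $b_j(u)$ be the probability that an agent at $s_j$ triggers no event in the next $u$ frames. By reversibility, this is also the probability of no event in the previous $u$ frames. Put
$$B(u)=\sum_j\kappa_jb_j(u),\qquad v(U)=\sum_{0\le u<U}B(u).$$
Decomposing by the first event shows that $v(T)$ is the mass of the nonempty tracks.

**Lemma 1 (Escape probabilities).** *We have $v(T)\sim W(1-e^{-\tau})/\tau$ and $b_j(T)\ge1/(C\log T)$. If $A$ has exponent $\eta\in(0,1)$, then also*
$$B(A)\sim\frac1{c\eta\log T},\qquad \frac{b_j(2A)}{b_j(A)}\to1,\qquad b_j(A)\le C\,b_j(T).$$

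*Proof.* Let the walks run forever. Decompose the unit mass at $s_j$ in frame $u+1$ by its first earlier event, if there is one:
$$1=b_j(u)+\sum_i\sum_{0\le w<u}\kappa_ib_i(w)\,P^{u-w}(s_i,s_j).\tag{5}$$
Let $U$ be either $T$ or $A$, with $\tau_T=\tau$ and $\tau_A=0$. Fix $\xi>0$ and put $z=e^{-\xi/U}$. By (2) and (3), for all $i,j$,
$$\sum_{u\ge1}z^uP^u(s_i,s_j)=c\log U+\frac U{\xi N}+o(\log T).$$
Multiply (5) by $z^u$ and sum over $u\ge0$. The first term on the right is negligible compared with the second, because $b_j\le B/\kappa_j$. We obtain
$$\frac{c\log U}{U}\sum_{u\ge0}e^{-\xi u/U}B(u)\longrightarrow\frac1{\xi+\tau_U}.$$

If the Laplace transforms of measures on $[0,\infty)$ converge for all $\xi>0$, their distribution functions converge at the continuity points of the limit [17, §XIII.1]. Hence, for each $x>0$,
$$\frac{c\log U}{U}\,v(xU)\longrightarrow\int_0^xe^{-\tau_Uy}\,dy.$$
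Since $B$ is nonincreasing, difference quotients give $c\log U\cdot B(\lfloor xU\rfloor)\to e^{-\tau_Ux}$. This proves the claims about $v(T)$ and $B(A)$. It also shows that $B(T)\ge1/(C\log T)$ and $B(A)-B(2A)=o(1/\log T)$.

Because every $\kappa_i<1$, an agent can walk from one station to any other without an event, with probability bounded below. Hence $b_j(u)\ge B(u)/C$ for all $j$ and $u$. The remaining claims follow, using $b_j(A)-b_j(2A)\le(B(A)-B(2A))/\kappa_j$. □

Consider a nonempty track $\gamma$ with first event $(s,i)$ and last event $(t,j)$. Let $\omega(\gamma)$ be the mass of agents whose events in frames $s,\dots,t$ are exactly $\gamma$. The Markov property gives
$$\nu(\gamma)=b_i(s-1)\,\omega(\gamma)\,b_j(T-t).$$
For a single segment $\sigma$ with the same endpoints, the mass of tracks having $\sigma$ as a segment is
$$m(\sigma)=b_i\big(\min(A,s-1)\big)\,\omega(\sigma)\,b_j\big(\min(A,T-t)\big).$$
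When $A$ has exponent in $(0,1)$, Lemma 1 therefore yields
$$m(\sigma)\le C\nu(\sigma),\qquad \omega(\gamma)\le C\nu(\gamma)\log^2T.\tag{6}$$

Let $K(\gamma)$ be the number of segments of $\gamma$. Let $k(\sigma)$ be the $\nu$-average of $K$ over the tracks having $\sigma$ as a segment.

**Lemma 2 (Number of segments).** *Let $A$ have exponent $\eta\in(0,1)$, and put $k_*=(2-\eta+\tau)/\eta$. Then*
$$\langle K,1\rangle\sim \frac W\eta,\qquad \sum_\sigma m(\sigma)\big(k(\sigma)-k_*\big)^2=o(W),\qquad \|K\|^2\sim\frac{k_*W}\eta.$$

*Proof.* Counting segments by their first event gives
$$\langle K,1\rangle=\sum_\sigma m(\sigma)=\sum_{s=1}^TB\big(\min(A,s-1)\big)\sim W/\eta.$$

Start an agent at $s_j$ in frame $0$, and condition on no event in frames $1,\dots,\min(A,U)$. Let $\Lambda_j(U)$ be its expected number of segments in frames $1,\dots,U$. This is nondecreasing in $U$. If $\sigma$ runs from $(s,i)$ to $(t,j)$, the Markov property and reversibility give
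$$k(\sigma)=1+\Lambda_i(s-1)+\Lambda_j(T-t).\tag{7}$$
We claim that, uniformly for $T/\log T\le U\le T$,
$$\Lambda_j(U)=\frac{1-\eta+\tau U/T}{\eta}+o(1).\tag{8}$$

Let $a_j$ be the law of the conditioned agent's position in frame $A$. The conditioning event has probability at least $1/(C\log T)$, and $A\le N$ for large $T$. Hence
$$\max_xa_j(x)\le \frac{C\log T}A,\qquad \sum_xa_j(x)\,|x-s_j|^2\le CA\log T.\tag{9}$$

At most one segment starts in frames $A+1,\dots,2A$. The probability that one does is $1-b_j(2A)/b_j(A)=o(1)$.

For $w\ge1$, a segment starts at $(2A+w,i)$ exactly when that event occurs and the preceding $A$ frames contain no event. Reversing time over those frames, we find that this has probability
$$\kappa_ib_i(A)\sum_{x,y}a_j(x)P^w(x,y)a_i(y)=\kappa_ib_i(A)\Big(\frac1N+\bar r_w\Big),$$
where $\bar r_w=\sum_{x,y}a_j(x)\,r_w(y-x)\,a_i(y)$. By (2) and (9),
$$|\bar r_w|\le C\min\Big(\frac{\log T}A,\frac1w\Big),\qquad |\bar r_w-r_w(0)|\le\frac{CA\log T}{w^2}.$$
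By the first bound, the terms $w\le A\log T$ contribute $O(\log\log T)$ to $\sum_w\bar r_w$. By the second bound and (3), the terms $A\log T<w\le U-2A$ contribute $c(1-\eta)\log T+o(\log T)$. Summing over $w$ and $i$ gives
$$\Lambda_j(U)=B(A)\Big(\frac UN+c(1-\eta)\log T+o(\log T)\Big)+o(1).$$
Now (8) follows from Lemma 1 and $T/N=(\tau+o(1))\,c\log T$.

Call $\sigma$ *regular* if $s-1\ge T/\log T$, $T-t\ge T/\log T$ and $t-s\le T/\log T$. By (7) and (8), $k(\sigma)=k_*+o(1)$ uniformly over regular segments. By monotonicity of $\Lambda_j$, we have $k(\sigma)\le C$ for all segments.

It remains to bound the $m$-mass of the irregular segments. Those that start too early have mass $O(A+B(A)T/\log T)=o(W)$. By reversibility, so do those that end too late. A segment that is too long contains at least $T/(A\log T)$ events, and the total mass of events is at most $nT$. Such segments therefore have mass at most $nA\log T=o(W)$.

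This proves the second assertion. The third follows from the first two by Cauchy–Schwarz, since $\|K\|^2=\sum_\sigma m(\sigma)k(\sigma)$. □

**The effect of extra agents.** For now, condition on $\rho$. The numbers $M_\gamma$ of agents with track $\gamma$ are then independent Poisson variables with means $\rho\nu(\gamma)$. Let $F$ be a square-integrable function of $Y_A$. Write $F^{\gamma}$ for its value after adding one agent with track $\gamma$, and $F^{\gamma,\gamma'}$ for its value after adding two agents. Define
$$f(\gamma)=\mathbb E[F^\gamma-F],\qquad f_2(\gamma,\gamma')=\mathbb E[F^{\gamma,\gamma'}-F^\gamma-F^{\gamma'}+F].$$
Note that $f(\emptyset)=0$. The norm of $f_2$ is taken in $L^2(\nu\otimes\nu)$.

**Lemma 3 (One agent or two).** *Conditionally on $\rho$,*
$$\mathbb E[F\,(M-\rho N)]=\rho\langle f,1\rangle,\qquad \operatorname{Var}F\ge\rho\|f\|^2+\frac{\rho^2}2\|f_2\|^2.\tag{10}$$
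*If a track is the union of $\gamma$ and $\gamma'$, where $\gamma'$ starts more than $A$ frames after $\gamma$ ends, then*
$$f(\gamma\cup\gamma')=f(\gamma)+f(\gamma')+f_2(\gamma,\gamma').\tag{11}$$

*Proof.* Put $\mu_\gamma=\rho\nu(\gamma)$ and $X_\gamma=M_\gamma-\mu_\gamma$. The variables in the following table are centered and mutually orthogonal, where the second row runs over unordered pairs. The last column follows from the identity $\mathbb E[H\phi(H)]=\mu\,\mathbb E\phi(H+1)$ for $H\sim\mathrm{Pois}(\mu)$.

| Variable | Second moment | Inner product with $F$ |
|---|---|---|
| $X_\gamma$ | $\mu_\gamma$ | $\mu_\gamma f(\gamma)$ |
| $X_\gamma X_{\gamma'}$, $\gamma\ne\gamma'$ | $\mu_\gamma\mu_{\gamma'}$ | $\mu_\gamma\mu_{\gamma'}f_2(\gamma,\gamma')$ |
| $X_\gamma^2-M_\gamma$ | $2\mu_\gamma^2$ | $\mu_\gamma^2f_2(\gamma,\gamma)$ |

Summing the first row gives the identity in (10), and Bessel's inequality gives the variance bound.

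For (11), one agent with track $\gamma\cup\gamma'$ contributes the same segments as two agents with tracks $\gamma$ and $\gamma'$. Thus $F^{\gamma\cup\gamma'}=F^{\gamma,\gamma'}$. □

By (11), any failure of additivity of $f$ appears in $f_2$, and by (10) it costs variance. The next lemma shows that this cost leaves no first-order gain.

**Lemma 4 (Information bound).** *Let $A$ have exponent $\eta\in(0,1)$, and let $S=\mathbb E[M-\rho N\mid Y_A,\rho]$. Then*
$$\mathbb ES^2\le(1+o(1))\,\frac{\bar\rho\,W}{2-\eta+\tau}.$$

*Proof.* Fix $\rho$ and $F$ as above. Put $h=K/k_*$. Let $g(\gamma)$ be the sum of $f(\sigma)$ over the segments $\sigma$ of $\gamma$, and let $e=f-g$. Then
$$\langle f,1\rangle=\langle f,h\rangle+\langle g,1-h\rangle+\langle e,1-h\rangle.\tag{12}$$

*First term.* We have $|\langle f,h\rangle|\le\|h\|\,\|f\|$, and Lemma 2 gives $\|h\|^2\sim W/(2-\eta+\tau)$.

*Second term.* Exchanging the order of summation gives
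$$\langle g,1-h\rangle=\sum_\sigma m(\sigma)f(\sigma)\big(1-k(\sigma)/k_*\big).$$
By (6), $\sum_\sigma m(\sigma)f(\sigma)^2\le C\|f\|^2$. Cauchy–Schwarz and Lemma 2 then bound this term by $o(\sqrt W)\,\|f\|$.

*Third term.* Let $\gamma$ have segments $\sigma_1,\dots,\sigma_K$ in time order, and put $\gamma_l=\sigma_{l+1}\cup\dots\cup\sigma_K$. Repeated use of (11) gives
$$e(\gamma)=\sum_{1\le l<K}f_2(\sigma_l,\gamma_l).$$
Fix a pair $(\sigma,\gamma')$ separated by $u>A$ frames. The tracks in which it occurs as some $(\sigma_l,\gamma_l)$ have total mass at most
$$\omega(\sigma\cup\gamma')\le\omega(\sigma)\,\max_{i,j}P^u(s_i,s_j)\;\omega(\gamma')\le\frac{C\log^4T}{A}\,\nu(\sigma)\nu(\gamma'),$$
by the Markov property, (2) and (6). Cauchy–Schwarz over the pairs $(\gamma,l)$ now gives
$$\langle e,1-h\rangle^2\le\frac{C\log^4T}A\,\|f_2\|^2\sum_\gamma\nu(\gamma)K(\gamma)\big(1-h(\gamma)\big)^2.$$
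After each event, the probability of no further event by frame $T$ is at least $1/(C\log T)$. The number of events in a nonempty track is therefore stochastically dominated by a geometric variable with mean $C\log T$. Since $K(1-h)^2\le CK^3$, the last sum is at most $Cv(T)\log^3T\le CW\log^3T$. As $A=T^{\eta+o(1)}$, the third term is $o(\sqrt W)\,\|f_2\|$.

*Combining the terms.* From (12) we obtain
$$|\langle f,1\rangle|\le\sqrt J\,\|f\|+\sqrt{J'}\,\|f_2\|,\qquad J\sim\frac W{2-\eta+\tau},\quad J'=o(W),$$
where $J$ and $J'$ depend on neither $F$ nor $\rho$. By Cauchy–Schwarz and (10),
$$\mathbb E[F(M-\rho N)\mid\rho]^2\le(\rho J+2J')\operatorname{Var}(F\mid\rho).$$
For the fixed value of $\rho$, take $F=S$. The expectation on the left and the variance on the right both equal $\mathbb E[S^2\mid\rho]$. Hence $\mathbb E[S^2\mid\rho]\le\rho J+2J'$, and averaging over $\rho$ completes the proof. □

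**Lemma 5 (From information to error).** *For any $A$, suppose that $S=\mathbb E[M-\rho N\mid Y_A,\rho]$ satisfies $\mathbb ES^2\le\bar\rho J$. Then every estimator based on $Y_A$ satisfies*
$$\mathbb E(\hat\lambda_i-\lambda_i)^2\ge\kappa_i^2\bar\rho\Big(\frac1{\beta+J}-\frac1N\Big).$$

*Proof.* Given $(M,Y_A)$, the law of $\rho$ is $\mathrm{Gamma}(\alpha+M,\beta+N)$. Thus $V=\alpha+M-(\beta+N)\rho$ is orthogonal to every square-integrable function of $Y_A$. Also $\mathbb E[\rho V]=\mathbb E[\rho(\alpha-\beta\rho)]=-\bar\rho$. With $\hat\rho=\mathbb E[\rho\mid Y_A]$, it follows that
$$\bar\rho=\mathbb E[(\hat\rho-\rho)V]=\mathbb E\big[(\hat\rho-\rho)(S+\alpha-\beta\rho)\big].$$
Since $\mathbb E[S\mid\rho]=0$, we have $\mathbb E(S+\alpha-\beta\rho)^2=\mathbb ES^2+\alpha\le\bar\rho(J+\beta)$. Cauchy–Schwarz and the law of total variance give
$$\frac{\bar\rho}{\beta+J}\le\mathbb E(\hat\rho-\rho)^2=\frac{\bar\rho}{\beta+N}+\frac{\mathbb E\operatorname{Var}(M\mid Y_A)}{(\beta+N)^2}\le\frac{\bar\rho}N+\mathbb E\operatorname{Var}\Big(\frac MN\,\Big|\,Y_A\Big).$$
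The last term, multiplied by $\kappa_i^2$, is the least mean squared error for $\lambda_i$ given $Y_A$. □

**Theorem 2 (Optimal accuracy).** *Suppose Assumption 1 holds.*

*(a) If $A$ has exponent $\eta\in[0,1)$, which includes the anonymous case $A=0$, then*
$$R_i(A)=\big(2-\eta+o(1)\big)\,\frac{\kappa_i^2\bar\rho}W.$$

*(b) If $A\ge T$, then*
$$R_i(A)=\Big(\frac\tau{e^\tau-1}+o(1)\Big)\,\frac{\kappa_i^2\bar\rho}W.$$

*The lower bounds hold even if all stations are observed in all frames. The upper bounds are attained by Algorithm 1 when $\eta=0$, and by the estimator (1) on the same patrol otherwise.*

*Proof. Lower bounds.* For $\eta\in(0,1)$, Lemmas 4 and 5 give the bound
$$\kappa_i^2\bar\rho\Big(\frac{2-\eta+\tau-o(1)}W-\frac1N\Big)=\big(2-\eta-o(1)\big)\frac{\kappa_i^2\bar\rho}W.$$

For $\eta=0$, fix $\eta'\in(0,1)$. For large $T$, the record $Y_A$ is a function of $Y_{\lfloor T^{\eta'}\rfloor}$, so the bound for $\eta'$ applies. Now let $\eta'\downarrow0$.

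For $A\ge T$, the record lists all nonempty tracks. Then $S$ is their number minus $\rho v(T)$, so $\mathbb ES^2=\bar\rho\,v(T)$. We apply Lemma 5, noting that Lemma 1 gives
$$W\Big(\frac1{v(T)}-\frac1N\Big)\longrightarrow\frac\tau{1-e^{-\tau}}-\tau=\frac\tau{e^\tau-1}.\tag{13}$$

*Upper bounds.* For $\eta=0$, average Theorem 1 over $M$.

In the other cases, consider only the survey frames of station 1. They form a one-station model with transition matrix $P^L$, horizon $\lfloor T/L\rfloor$ and memory $\lfloor A/L\rfloor$. The matrix $P^L$ is symmetric, has bounded steps, and satisfies (2) and (3) with $c/L$ in place of $c$. The values of $\eta$ and $\tau$ are unchanged, and $W$ changes by a factor $1+o(1)$. The proofs of Lemmas 1 and 2 therefore apply to this model, to which $\nu$ and $K$ now refer.

Given $M$, the count $G$ is a sum of $M$ independent copies of $K$ under the law $\nu/N$, and $Ng_0=\langle K,1\rangle$. Thus (1) is conditionally unbiased, with conditional variance
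$$\kappa_i^2\,\frac MN\Big(\frac{\|K\|^2}{\langle K,1\rangle^2}-\frac1N\Big).$$
In case (a), Lemma 2 shows that the bracket is $(2-\eta+o(1))/W$. In case (b), $K$ is the indicator of a nonempty track, and (13) evaluates the bracket. Averaging over $M$ completes the proof. □

The constants in Theorem 2 are also optimal without a prior. The upper bounds hold conditionally on every $M$, with $M/N$ in place of $\bar\rho$. A smaller constant valid for all $M$ would contradict the lower bound after averaging over $M$.

## 5 Results

We now compare the optimum with the estimator of [1]. After seeing $Z$ events in $t_i$ frames at station $i$, that method reports the estimate $(\alpha_{i,0}+Z)/(\beta_{i,0}+t_i)$ and the variance $(\alpha_{i,0}+Z)/(\beta_{i,0}+t_i)^2$. Here $\alpha_{i,0}$ and $\beta_{i,0}$ are fixed hyperparameters.

The uncertainty constraint of [1] asks this variance to shrink by a fixed factor in every cycle, which calls for geometrically growing dwell times. The next result covers every predetermined schedule of that kind. It does not cover the data-dependent choice of dwell times in [1], although the lower bound of Theorem 2 does.

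**Proposition 1 (Long cycles).** *Under Assumption 1, suppose a predetermined schedule observes station $i$ for $t_i\ge T/C$ frames, in at most $T^{o(1)}$ visits. Then the estimate of [1] has mean squared error*
$$(2+o(1))\,\frac T{t_i}\cdot\frac{\kappa_i^2\bar\rho}W.$$
*This exceeds its expected reported variance by the factor $(4/\pi+o(1))\,\kappa_i\log T$.*

*Proof.* With $l$ visits, the pair counts in (4) satisfy $t_i-lu\le q_u\le t_i$. Hence $q_u\sim t_i$ uniformly for $u\le t_i/(l\log T)=T^{1-o(1)}$. Since $r_u(0)\ge0$, (3) gives $\sum_uq_ur_u(0)\sim c\,t_i\log T$. By (4), the mean squared error of $Z/t_i$ is asymptotic to $2c\kappa_i^2\bar\rho\log T/t_i$.

The hyperparameters change the estimate by $O(1/t_i)$ in $L^2$, which is negligible. The expected reported variance is asymptotic to $\kappa_i\bar\rho/t_i$. □

The table collects the limiting errors under Assumption 1, in units of $\kappa_i^2\bar\rho/W$.

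| Method | Limiting error |
|---|---|
| Estimator of [1], predetermined schedule with shares $p_i$ and $T^{o(1)}$ cycles | $2/p_i$ |
| Algorithm 1, optimal among all anonymous methods | $2$ |
| Best method with memory $T^\eta$, $0<\eta<1$ | $2-\eta$ |
| Best method with full identities | $\tau/(e^\tau-1)$ |

Some station has $p_i\le1/n$. At that station, replacing long cycles by Algorithm 1 gains a factor of at least $n$. No other patrol, estimator, or set of permanent cameras at the stations improves the leading constant further while the sightings remain anonymous.

## 6 Conclusion

For independent planar random walkers observed at fixed stations over $T=O(N\log N)$ frames, event rates can be learned with mean squared error of order $\log T/T$ and no better. Short survey visits attain the optimal constant for anonymous data. A tracker with memory $T^\eta$, $\eta<1$, removes the fraction $\eta/2$ of that error.

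These statements are asymptotic, and they give no numerical prediction for the ten-agent experiment of [1]. Two questions remain open here. One is the case $T\gg N\log N$, in which almost every agent is seen and our lower bound on the escape probabilities fails. The other is the optimal constant for a sensor that wanders with the agents, as in [6].
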